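\documentclass{amsart}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{define}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\cO}{{\mathcal O}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cI}{{\mathcal I}}
\newcommand{\fm}{{\mathfrak m}}
\DeclareMathOperator{\Spec}{Spec}
\DeclareMathOperator{\Proj}{Proj}

\begin{document}

\title[Denominators with Few Real Zeros]
{Minimizing Rational Functions by Sums of Squares:
A Sharp Bound on the Real Zeros of the Denominator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Homogenization turns the minimization of a rational function into that of a
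form $p$ on a hypersurface $q=1$, which is noncompact once $q$ has a real
zero. We ask how many zeros $q$ may have before Lasserre's hierarchy can fail
to converge. Let $q$ be nonnegative of degree $d$ with nondegenerate real zeros.
We prove convergence for every numerator, in any number of variables, if $q$
has fewer than $3d/2$ zeros ($d\ge6$) or fewer than eight ($d=4$). Both
bounds are sharp. Convergence follows from a Positivstellensatz with a
semidefinite multiplier: for such $q$ and every nonnegative form $F$ with
nondegenerate zeros, $q^kF$ is a sum of squares for all large $k$.
\end{abstract}

\maketitle

\section{Introduction}

Let $p,q\in\RR[x_0,\ldots,x_n]$ be forms of the same even degree $d$, where
$n\ge2$ and $q\ne0$ is nonnegative. We study the problem
\begin{equation}\label{pro::homo}
\left\{
\begin{aligned}
r^*:=\inf_{x\in\RR^{n+1}}&\ p(x)\\
\text{s.t.}&\ q(x)=1.
\end{aligned}\right.
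\end{equation}
Its value is the infimum of the rational function $p/q$ in the chart $x_0=1$.
Guo, Wang and Zhou \cite{GWZ} proposed this reformulation as an alternative to
the sum-of-squares (SOS) methods for rational functions in \cite{JdK,NDG}.
Lasserre's relaxation \cite{Las} of order $N$ for (\ref{pro::homo}) is
\begin{equation}\label{relax}
\left\{
\begin{aligned}
r_N^{(2)}:=\sup&\ \gamma\\
\text{s.t.}&\ p-\gamma=\sigma_0+h\cdot(q-1),\quad \sigma_0\text{ is SOS},\\
&\ \deg\sigma_0\le2N,\quad \deg h\le 2N-d.
\end{aligned}\right.
\end{equation}
The value $r_N^{(1)}$ of the dual moment problem satisfies
$r_N^{(2)}\le r_N^{(1)}\le r^*$.

If $q$ is positive definite, the feasible set is compact and these bounds tend
to $r^*$ by Schm\"udgen's theorem \cite{Sm1}. A single real projective zero of
$q$ destroys compactness, and every unconstrained numerical example in
\cite{GWZ} has one. The remedy there is to add the equations of Nie's Jacobian
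relaxation \cite{Nie}, which gives $r^*$ provided the infimum in
(\ref{pro::homo}) is attained. One can also change the problem by confining it
to a ball \cite{NDG}, or by bringing in an auxiliary positive definite form
such as $\|x\|_2^2$ \cite{Rez1,HNY}. This leaves open when a remedy is needed.
\emph{How many real zeros may the denominator have before the relaxations
{\upshape(\ref{relax})} can fail to converge?}

We answer this question for nondegenerate zeros. Call a nonnegative form
\emph{nondegenerate} if its Hessian, in an affine chart, is positive definite
at each of its real projective zeros. Such a form has finitely many real zeros,
possibly none. Put
\[
\tau(4)=8,\qquad \tau(d)=3d/2\quad\text{for even }d\ge6.
\]
We show that if $q$ is nondegenerate with fewer than $\tau(d)$ real zeros, then
$r_N^{(2)}\to r^*$ for every $p$. The numerator may share zeros with $q$, and
the infimum need not be attained. For almost every $p$ with $r^*>-\infty$ the
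convergence is finite. With exactly $\tau(d)$ zeros, convergence can fail on an
open set of numerators. Such failure occurs for all $n\ge2$ and $d\ge4$ except
$(n,d)=(2,4)$. In that case, as for $d=2$, all nonnegative forms of degree $d$
are SOS \cite{Hil}. Thus the threshold is independent of the number of variables.

Behind the convergence is a new Positivstellensatz (Theorem \ref{thm::main}):
for $q$ as above and every nondegenerate form $F$, of any degree, $q^kF$ is SOS
for all large $k$. For positive definite $F$, Reznick \cite{Rez1} proved this
when $q=\|x\|_2^2$, and Scheiderer \cite{Sch} when $q$ is any positive definite
form. Scheiderer's theorem applies more generally to positive sections of
ample line bundles. Blowing up the zeros of $q$ makes $q$ positive, but the
resulting line bundle is not ample if, for instance, $d/2$ zeros are collinear.
Our main task is to control the curves on which ampleness fails.

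The case $F=q$ concerns \emph{stubborn} forms, the nonnegative forms with no
odd power that is SOS \cite{BKR}. Baldi, Blekherman, Kozhasov, Plaumann, Reznick
and Sinn \cite{Stub} classified the stubborn ternary sextics, using
Scheiderer's theorem and weak del Pezzo surfaces, and constructed stubborn
forms from elliptic curves. Theirs is the closest work to ours. Our theorem
shows that their examples from elliptic cubics and quartics have the fewest
possible nondegenerate zeros, in every degree and dimension.

For ternary forms we also remove the nondegeneracy of both $q$ and $F$, by
counting the zeros of $q$ with multiplicities. The relaxations (\ref{relax})
are then exact at a finite order for every numerator.

Section \ref{sec::rep} proves a representation theorem for line bundles that
need not be ample. Section \ref{sec::few} verifies its hypotheses for forms
with few zeros. Section \ref{sec::opt} deduces convergence and shows that the
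threshold is sharp.

\vspace{8pt}
\paragraph{\bf Notation} Zeros of forms are projective. Line bundles are
written additively, and $K$ is the canonical class. A \emph{curve} on a real
variety is an irreducible reduced projective curve on its complexification. A
subset is \emph{invariant} if complex conjugation preserves it. A curve $\Gamma$
is \emph{$L$-trivial} if $L\cdot\Gamma=0$. For a real line bundle $M$, a real
section of $2M$ has a well-defined sign at each real point.

\section{Sums of Squares on Contractions with One-Dimensional Fibers}
\label{sec::rep}

We first describe a substitute for ampleness and then prove that it suffices
for SOS representations. Throughout this section, $X$ is a smooth,
geometrically irreducible, projective real variety of dimension $n\ge2$.

\subsection{Admissible line bundles}
A line bundle $L$ is \emph{semiample} if a positive multiple of it is globally
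generated. It then defines a surjective morphism
\[
\varphi:X\longrightarrow X_0:=\Proj\bigoplus_{j\ge0}H^0(X,jL)
\]
with $\varphi_*\cO_X=\cO_{X_0}$. The geometric fibers are connected, and the
curves in them are exactly the $L$-trivial curves.

\begin{define}
A real line bundle $L$ is \emph{admissible} if
\begin{enumerate}
\item[(A1)] $L$ is semiample and the fibers of $\varphi$ have dimension at most one;
\item[(A2)] $R^1\varphi_*\cO_X=0$;
\item[(A3)] every invariant $L$-trivial curve has a real point.
\end{enumerate}
\end{define}

Let $Y$ be the preimage of an affine open subset $\Spec B$ of $X_0$. By (A1),
coherent sheaves on $Y$ have no cohomology in degrees $\ge2$, so $H^1(Y,-)$ is
right exact. By (A2), $H^1(Y,\cO_Y)=0$. Hence $H^1(\Psi,\cO_\Psi)=0$ for every
closed subscheme $\Psi$ of a geometric fiber.

\begin{lemma}\label{lem::tree}
Under {\upshape(A1)} and {\upshape(A2)}, every $L$-trivial curve is smooth and
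rational. If $L$ is admissible, every nonempty connected invariant closed subset
$\Psi$ of a geometric fiber contains a real point.
\end{lemma}
\begin{proof}
An $L$-trivial curve has arithmetic genus zero, which proves the first claim.
The second is clear if $\Psi$ is a point. Otherwise form the bipartite
incidence graph of the components of $\Psi$ and their intersection points.
It is a tree because $H^1(\Psi,\cO_\Psi)=0$. An involution of a finite tree
fixes a vertex or reverses an edge. Conjugation preserves the two kinds of
vertices, so it fixes one. This vertex is a real point or an invariant curve,
and in the latter case (A3) applies.
\end{proof}

We use the following case of \cite[Theorem 12.1]{Lip}. On a complex projective
scheme $\Phi$ with $\dim\Phi\le1$ and $H^1(\Phi,\cO_\Phi)=0$, a line bundle of
nonnegative degree on every curve is globally generated.

\begin{lemma}\label{lem::gen}
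Assume {\upshape(A1)} and {\upshape(A2)}. Let $T\subset Y(\RR)$ be finite, with
ideal sheaf $\cI_T$, and let $M_0$ be a line bundle with
$M_0\cdot\Gamma\ge|T\cap\Gamma|$ for every $L$-trivial curve $\Gamma$. Then
$\cF:=\cI_T\otimes M_0$ is globally generated on $Y$.
\end{lemma}
\begin{proof}
We may work over $\CC$. Let $\Phi$ be the scheme-theoretic fiber over a maximal
ideal $\fm$ of $B$. At each $z\in T\cap\Phi$, choose local coordinates
$u_{z,1},\ldots,u_{z,n}$ on $Y$, each of which vanishes simply at $z$ on every
curve of $\Phi$ through $z$.

For each $a$, glue the trivial bundles on $\Phi\setminus T$ and on small
neighborhoods of the points $z$, identifying the generator near $z$ with
$u_{z,a}$ on the overlap. This gives a line bundle $J_a$ on $\Phi$ of degree
$-|T\cap\Gamma|$ on each curve $\Gamma$. It maps to $\cI_T\otimes\cO_\Phi$ by
the identity off $T$ and by sending the generator at $z$ to $u_{z,a}\otimes1$.
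These $n$ maps are jointly surjective, and each $J_a+M_0$ is globally generated.
So $\cF\otimes\cO_\Phi$ is globally generated, and its $H^1$ vanishes.

By right exactness, $H^1(Y,\cF)\otimes B/\fm=0$. This holds for every $\fm$,
so $H^1(Y,\cF)=0$. Since $\fm\cF$ is a quotient of a finite sum of copies of
$\cF$, also $H^1(Y,\fm\cF)=0$. Thus all sections of $\cF\otimes\cO_\Phi$ lift to
$Y$, and Nakayama's lemma finishes the proof.
\end{proof}

\subsection{The representation theorem}
We need the matrix form of Schm\"udgen's theorem \cite{Sm1,SH}. Let $B$ be a
finitely generated $\RR$-algebra whose set of real points is compact. A
symmetric matrix over $B$ that is positive definite at every real point is a
finite sum of matrices $U^TU$ with $U$ over $B$.

The next proof works fiber by fiber, in the spirit of \cite{Sm2,BSS}. On each
fiber it adapts the analysis of extreme rays due to Blekherman \cite{Ble} and
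Blekherman, Smith and Velasco \cite{BSV}.

\begin{theorem}\label{thm::rep}
Let $L$ be admissible, let $\sigma\in H^0(X,2L)$ have no real zeros, and put
$Y=\{\sigma\ne0\}$. Let $F\in H^0(X,2M_0)$ be nonnegative, with a finite set $T$
of real zeros and a positive definite Hessian at each of them. Suppose that
\begin{equation}\label{eq::deg}
M_0\cdot\Gamma\ge|T\cap\Gamma|
\end{equation}
for every $L$-trivial curve $\Gamma$ that is not invariant. Then $F$ is a sum of
squares of elements of $H^0(Y,M_0)$.
\end{theorem}
\begin{proof}
The set $Y$ is the preimage of an affine open subset $\Spec B$ of $X_0$, and it
contains $X(\RR)$. By Lemma \ref{lem::tree}, $X(\RR)\to X_0(\RR)$ is onto. So
the real points of $\Spec B$ form the compact set $X_0(\RR)$.

An invariant $L$-trivial curve is a real projective line. On it, $F$ is not
identically zero and vanishes at least doubly at each point of $T$. Hence
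(\ref{eq::deg}) holds for all $L$-trivial curves.

\smallskip
\noindent{\bf Step 1: Multiplication of sections.}
Let $\beta:Y'\to Y$ be the blowup of $T$, with exceptional divisor $E'$, and put
$M=\beta^*M_0-E'$. Then $F$ defines a section of $2M$ that is positive on
$Y'(\RR)$. By Lemma \ref{lem::gen}, $M$ is globally generated. Since
$R\beta_*\cO(jE')=\cO_Y$ for $0\le j\le n-1$, we have
\[
H^i(Y',(1-i)M)=H^i(Y,(1-i)M_0)=0\qquad(1\le i\le n).
\]
The group on the left also vanishes for $i>n$.

Let $W$ be a finite-dimensional space of sections generating $M$. For every
integer $j$, the Koszul complex
\[
\cdots\to\textstyle\bigwedge^2W\otimes\cO((j-1)M)\to W\otimes\cO(jM)\to\cO((j+1)M)\to0
\]
is exact. As in the theory of Castelnuovo--Mumford regularity, these complexes
give $H^i(Y',(j-i)M)=0$ for all $i,j\ge1$ by induction on $j$, and then
\begin{equation}\label{eq::mult}
W\cdot H^0(Y',jM)=H^0(Y',(j+1)M)\qquad(j\ge1).
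\end{equation}
The same argument applies over any affine open subset of $\Spec B$.

Let $t=(t_1,\ldots,t_m)^T$ generate the $B$-module $P:=H^0(Y',M)$. By
(\ref{eq::mult}), the $t_a$ generate the $B$-algebra
$\bigoplus_{j\ge0}H^0(Y',jM)$. Therefore the products $t_at_b$ generate
$Q:=H^0(Y',2M)$, and the morphism $\psi:Y'\to\PP^{m-1}_B$ defined by $t$ has
connected geometric fibers.

\smallskip
\noindent{\bf Step 2: A Gram matrix over each real point.}
Fix $y\in X_0(\RR)$, with maximal ideal $\fm\subset B$. The real vector space
$\bar Q=Q/\fm Q$ is spanned by the $t_at_b$. Hence
\[
\mathcal C=\{\lambda\in\bar Q^*\mid \Lambda:=(\lambda(t_at_b))_{a,b}\succeq0\}
\]
is a closed pointed cone. Let $\lambda$ span an extreme ray of $\mathcal C$. We
claim that $\lambda(F)>0$.

Put $W=\{c^Tt\mid c\in\RR^m,\ \Lambda c=0\}$, so that $\lambda(WP)=0$. If $W$
had no common complex zero over $y$, it would generate $M$ over a neighborhood
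of $y$. Then (\ref{eq::mult}) would give $Q=WP+\fm Q$ and $\lambda=0$. So $W$ has
a common zero $\xi$ over $y$.

If $\lambda'\in\bar Q^*$ vanishes on $WP$, the kernel of its matrix contains
that of $\Lambda$. Thus $\lambda\pm\varepsilon\lambda'\in\mathcal C$ for small
$\varepsilon$, and $\lambda'$ is a multiple of $\lambda$. This applies to the
real and imaginary parts of evaluation at $\xi$, taken in a local
trivialization. It follows that $t(\xi)t(\xi)^T$ is a nonzero complex multiple
of $\Lambda$, so $\psi(\xi)$ is real.

The fiber $\Psi$ of $\psi$ through $\xi$ is therefore connected and invariant.
On each component of $E'$, the bundle $M$ is $\cO(1)$ and $\psi$ is injective.
So $\beta$ is injective on $\Psi$. Lemma \ref{lem::tree}, applied to
$\beta(\Psi)$, shows that $\Psi$ contains a real point. Then $\lambda$ is a
positive multiple of evaluation at that point, which proves the claim.

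By duality, the class of $F$ lies in the interior of the image of the positive
semidefinite cone under the surjective map $G\mapsto t^TGt\in\bar Q$. This
interior is the image of the positive definite matrices. Elements of $\fm Q$
have Gram matrices with entries in $\fm$. We conclude that there is a symmetric
matrix $G_y$ over $B$ with
\[
F=t^TG_yt,\qquad G_y(y)\succ0.
\]

\noindent{\bf Step 3: Patching.}
Finitely many open sets $\{G_{y_i}\succ0\}$ cover $X_0(\RR)$. Take a continuous
partition of unity subordinate to them, and approximate it uniformly by
elements $b_i\in B$ with $\sum b_i=1$. If the approximation is close enough,
$G=\sum b_iG_{y_i}$ is positive definite on $X_0(\RR)$. Since $F=t^TGt$, the
matrix theorem quoted above writes $F$ as a sum of squares of elements of
$P\subseteq H^0(Y,M_0)$.
\end{proof}

\section{Multipliers with Few Real Zeros}\label{sec::few}

We now apply Theorem \ref{thm::rep} to the blowup of the zeros of $q$. We treat
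point sets in $\PP^2$ and $\PP^3$ first, and reduce the general case to them by
projection.

Write $d=2e$. For a finite set $Z=\{z_i\}\subset\PP^n(\CC)$, let $X_Z$ be the
blowup of $Z$, with hyperplane class $H$ and exceptional divisors $E_i$. Put
$L_Z=eH-\sum E_i$. We identify a curve $\Gamma\subset\PP^n$ with its strict
transform. If it has degree $k$ and multiplicity $m_i$ at $z_i$, then
\[
L_Z\cdot\Gamma=ek-\textstyle\sum m_i.
\]
On $E_i$ the bundle $L_Z$ is $\cO(1)$. Call $Z$ \emph{good} if $L_Z$ is
semiample and $H^1(X_Z,jL_Z)=0$ for all $j\ge0$.

\subsection{Point sets in dimensions two and three}

\begin{lemma}\label{lem::surface}
A nef line bundle $L$ with $K\cdot L<0$ on a smooth projective rational complex
surface satisfies {\upshape(A1)} and {\upshape(A2)}.
\end{lemma}
\begin{proof}
Let $D>0$ be a divisor with $L\cdot D=0$. Since $(K+D)\cdot L<0$ and the surface
is rational, $h^1(\cO_D)=h^0(K+D)=0$.

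If $L^2>0$, the $L$-trivial curves are finite in number and have a negative
definite intersection matrix. All positive cycles on them have arithmetic genus
at most zero. By Artin's criterion \cite[Theorem 2.3, Corollary 2.6]{Art}, they
can be contracted to give a normal projective surface, and $L$ descends to a
line bundle on it. That bundle is ample by Nakai's criterion, so $L$ is semiample.

If $L^2=0$, Riemann--Roch gives $h^0(L)\ge2$. The moving part $A$ of $|L|$ is
nef and has $L\cdot A=0$. By the Hodge index theorem it is a positive rational
multiple of $L$. So $A^2=0$, the system $|A|$ has no base points, and $L$ is again
semiample.

As $L$ is not numerically trivial, (A1) holds. The vanishing of $h^1(\cO_D)$ and
the theorem on formal functions give (A2).
\end{proof}

\begin{lemma}\label{lem::plane}
Let $e\ge3$. Let $Z\subset\PP^2$ have at most $3e-1$ points, with at most $e$ on
any line and at most $2e$ on any conic. Then $Z$ is good. Every $L_Z$-trivial
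curve is a line through $e$ points of $Z$, a conic through $2e$ points, or a
cubic through $3e-1$ points that is singular at one of them.
\end{lemma}
\begin{proof}
Put $L=L_Z$. We have $h^0(L)\ge\binom{e+2}2-(3e-1)\ge2$. Suppose
$L\cdot\Gamma\le0$. A member of $|L|$ through a general point of $\Gamma$ contains
$\Gamma$, so $k\le e$. The genus formula gives
\[
(k-1)(k-2)\ge\textstyle\sum m_i(m_i-1)\ge2\sum(m_i-1)\ge2(ek-3e+1).
\]
This says $(k-3)(k-2e)\ge0$, so $k\le3$. For $k=1,2$ the hypotheses give
$\sum m_i\le ek$, and for $k=3$ we have $\sum m_i\le|Z|+1\le3e$. Thus $L$ is nef
and its trivial curves are as listed. Since $K\cdot L=|Z|-3e<0$, it is semiample.

For the vanishing we use a standard argument going back to Ramanujam. Fix
$D\in|L|$. By induction on $j$, it suffices to prove $H^1(D,jL)=0$ for $j\ge1$.
If this fails, duality gives a nonzero section of $K-(j-1)L$ on $D$. Write
$D=A+A'$, where $A'\ge0$ is a maximal subdivisor on which this section vanishes.
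Then $A>0$, and we obtain a section of $K-(j-1)L-A'$ on $A$ that vanishes
identically on no component. Write the class of $A$ as $aH-\sum a_iE_i$, with
$0\le a\le e$. As $L$ is nef,
\[
0\le(K-A')\cdot A=(K-L+A)\cdot A=-a(e+3-a)+\textstyle\sum a_i(2-a_i).
\]
If $a=0$, the $a_i$ are nonpositive and not all zero, which is impossible. If
$a\ge1$, at least $a(e+3-a)$ of the $a_i$ equal $1$, and the corresponding
points lie on a plane divisor of degree $a$. This requires $e+2$ points on a
line if $a=1$, $2e+2$ points on a conic if $a=2$, and at least $3e$ points if
$3\le a\le e$. All three cases are excluded.
\end{proof}

\begin{lemma}\label{lem::space}
Let $e=2$. Let $Z\subset\PP^3$ have at most seven points, with no three on a
line, no five on a plane and no seven on a twisted cubic. Then $Z$ is good.
Every $L_Z$-trivial curve is a line, conic or twisted cubic through two, four
or six points of $Z$, respectively, or a quartic complete intersection of two
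quadrics through seven points with a double point at exactly one of them.
\end{lemma}
\begin{proof}
Suppose $L_Z\cdot\Gamma\le0$. If $\Gamma$ lies in a plane, take a conic in that
plane through its at most four points of $Z$ and a general point of $\Gamma$. By
B\'ezout's theorem it contains $\Gamma$. So $\Gamma$ is a line or a conic, and
$\sum m_i\le2k$.

Now let $\Gamma$ be nonplanar. At least two independent quadrics pass through
$Z$ and a general point of $\Gamma$. They contain $\Gamma$ and are therefore
irreducible. So $\Gamma$ is a twisted cubic, with $\sum m_i\le6$, or their complete
intersection. A nonplanar quartic has neither a triple point nor two singular
points, since otherwise a plane would meet it with multiplicity at least five.
In this case $\sum m_i\le|Z|+1\le8$.

Thus $L_Z$ is nef and its trivial curves are as listed. Moreover $-K=2L_Z$ and
$L_Z^3=8-|Z|>0$, so $jL_Z-K$ is nef and big for all $j\ge0$. The
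Kawamata--Viehweg vanishing theorem and the base point free theorem
\cite[Theorems 2.64 and 3.3]{KM} show that $Z$ is good.
\end{proof}

\subsection{Reduction by projection}
In this subsection $q$ is nondegenerate of degree $2e$, and its set $Z$ of real
zeros has fewer than $\tau(2e)$ elements. Put $c=2$ if $e\ge3$ and $c=3$ if
$e=2$, and assume $n\ge c$.

\begin{lemma}\label{lem::proj}
The image $Z'$ of $Z$ under a generic linear projection $\pi$ from $\PP^n$ to
$\PP^c$ satisfies the hypotheses of Lemma \ref{lem::plane} if $c=2$, and of
Lemma \ref{lem::space} if $c=3$.
\end{lemma}
\begin{proof}
A line, a smooth conic and a twisted cubic are determined by two, five and six
of their points, respectively. So if such a curve, of degree $k$, contained
more than $ek$ points of $Z$, it would be invariant and have infinitely many
real points. As $q$ vanishes doubly on $Z$, it would vanish on the whole curve.
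Hence each such curve contains at most $ek$ points of $Z$. For $e=2$ it follows
that no five points of $Z$ are coplanar. A generic projection is injective on
$Z$, creates no new collinear triples, and for $c=3$ creates no new coplanar
quadruples.

We next claim that six noncoplanar points, no three of them collinear, have a
generic projection to $\PP^2$ that lies on no conic. Lying on a conic is a
closed condition, so one such projection suffices. Choose four independent
points among the six. Each remaining point lies on at most one face of their
tetrahedron, so some face plane contains exactly three of the six points.
Project from a general point of this plane, and then generically to $\PP^2$.
We get three distinct points on a line and three noncollinear points off it.
These lie on no conic, as claimed.

Let $c=2$, and suppose $2e+1$ points of $Z'$ lie on a conic. The conic is smooth
by the bound for lines. By the claim, any six of the corresponding points of
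$Z$ are coplanar, and hence all of them are. They then lie on a smooth conic,
a contradiction.

Let $c=3$, and suppose seven points of $Z'$ lie on a twisted cubic. If $Z$
spans a $\PP^3$, then $Z$ also lies on a twisted cubic, a contradiction.
Otherwise, projecting $Z\setminus\{z_1\}$ from $z_1$ gives six noncoplanar
points. Their generic image in $\PP^2$ is the projection of the other six points
of $Z'$ from $\pi(z_1)$, which lies on a smooth conic. This contradicts the claim.
\end{proof}

\begin{prop}\label{prop::adm}
The line bundle $L_Z$ is admissible. If $e\ge3$, every $L_Z$-trivial curve is
invariant. If $e=2$, an $L_Z$-trivial curve in $\PP^n$ that is not invariant has
no real point outside $Z$.
\end{prop}
\begin{proof}
We first show that $Z$ is good. Sections of $jL_{Z'}$ are forms of degree $je$
vanishing to order $j$ on $Z'$, so they pull back to sections of $jL_Z$. Given a
point $\xi\in X_Z(\CC)$, choose $\pi$ generic with respect to $\xi$ as well. Then
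$\pi(\xi)\notin Z'$ if $\xi$ lies on no $E_i$, and the differential of $\pi$ does
not kill the direction $\xi$ if $\xi\in E_i$. Since $L_{Z'}$ is semiample, some
pulled-back section is nonzero at $\xi$. Hence $L_Z$ is semiample.

In an affine chart containing $Z$, the vanishing of $H^1(X_Z,jL_Z)$ means that
every class modulo $I_Z^j$ contains a polynomial of degree at most $je$. Choose
affine coordinates $(u,v)\in\CC^c\times\CC^{n-c}$ with $\pi(u,v)=u$. By the case
$j=1$ for $Z'$, there are polynomials $h_a(u)$ of degree at most $e$ such that
$w_a=v_a-h_a(u)$ vanishes on $Z$. Then $\CC[u,v]=\CC[u,w]$ and
$I_Z=I_{Z'}+(w)$, so
\[
\CC[u,w]/I_Z^j=\bigoplus_{|\alpha|<j}w^\alpha\cdot\CC[u]/I_{Z'}^{\,j-|\alpha|}.
\]
Since $Z'$ is good, each summand is represented in degree at most
$|\alpha|e+(j-|\alpha|)e=je$ in $(u,v)$. So $Z$ is good.

For large and divisible $j$, the Leray spectral sequence identifies
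$H^1(X_Z,jL_Z)$ with the sections of a globally generated twist of
$R^1\varphi_*\cO$. This proves (A2). If a subvariety of dimension at least two
meets some $E_i$, it contains a curve of $E_i$. If it meets none, then $L_Z=eH$ on
it. In neither case is it contracted, which proves (A1).

Let $\Gamma$ be $L_Z$-trivial, and choose $\pi$ generic with respect to $\Gamma$.
Then $\pi(\Gamma)$ has the same degree and at least the same multiplicities.
Since $L_{Z'}$ is nef, the multiplicities agree and $\pi(\Gamma)$ is in the list
of Lemma \ref{lem::plane} or \ref{lem::space}. In particular some $m_i$ equals
$1$. If $\Gamma$ is invariant, its unique point on that $E_i$ is real. This
proves (A3).

If $e\ge3$, then $\Gamma$ is a line, a conic or a singular cubic. It lies in a
real plane and satisfies $\sum m_i^2>k^2$. By B\'ezout's theorem it equals its
conjugate $\bar\Gamma$.

If $e=2$, then $\Gamma$ has degree at most three or is a singular quartic. It
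spans at most a $\PP^3$, on which $\pi$ is injective. So $\Gamma$ is itself of a
type listed in Lemma \ref{lem::space}, and is an intersection of quadrics.
Suppose it has a real point outside $Z$. Every quadric containing $\Gamma$ then
meets $\bar\Gamma$ with multiplicity at least $\sum m_i+1=2k+1$, and so contains
$\bar\Gamma$. Hence $\Gamma=\bar\Gamma$.
\end{proof}

\subsection{The Positivstellensatz}

\begin{theorem}\label{thm::main}
Let $q\in\RR[x_0,\ldots,x_n]$ be a nondegenerate nonnegative form of degree
$d\ge4$ with fewer than $\tau(d)$ real zeros. For every nondegenerate
nonnegative form $F$, and in particular for every positive definite form,
$q^kF$ is SOS for all sufficiently large $k$.
\end{theorem}
\begin{proof}
It suffices to find one even exponent for each $F$. Indeed, the case $F=q$ then
shows that an odd power of $q$ is SOS, and products of SOS forms are SOS.

Let $\deg F=2f$. We may assume $f\ge2$, since otherwise $F$ is SOS. We may also
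assume $n\ge3$. To see this, note that adding
$x_{n+1}^2(x_0^2+\cdots+x_{n+1}^2)^{a-1}$ to a nondegenerate form of degree $2a$
preserves its real zeros and its nondegeneracy, and that we can set $x_{n+1}=0$
at the end.

The form $q$ defines a section $\sigma$ of $2L_Z$. It has no real zeros, because
its restriction to $E_i$ is the Hessian form at $z_i$. Likewise, $F$ defines a
section of $2M_0$, where
\[
M_0=fH-\sum_{F(z_i)=0}E_i,
\]
and this section is positive on every $E_i(\RR)$. Its set $T$ of real zeros
consists of the zeros of $F$ outside $Z$.

Let $\Gamma$ be an $L_Z$-trivial curve that is not invariant. By Proposition
\ref{prop::adm}, we have $e=2$ and $T\cap\Gamma=\emptyset$. Also
$M_0\cdot\Gamma\ge(f-2)\deg\Gamma\ge0$, so (\ref{eq::deg}) holds. Theorem
\ref{thm::rep} writes $F$ as a sum of squares of sections of $M_0$ on
$\{\sigma\ne0\}$. On $\PP^n\setminus\{q=0\}$, these sections are forms divided
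by powers of $q$. Clearing denominators gives the required even exponent.
\end{proof}

\begin{cor}
Let $d\ge4$ and $(n,d)\ne(2,4)$. The least number of real zeros of a stubborn
nondegenerate form of degree $d$ on $\PP^n$ is $\tau(d)$.
\end{cor}
\begin{proof}
The lower bound is the case $F=q$ of Theorem \ref{thm::main}. By
\cite[Theorem 1.5]{Stub}, there are stubborn nondegenerate forms with at most
$3d/2$ zeros on $\PP^2$ for $d\ge6$, and with at most eight on $\PP^3$ for $d=4$.
They remain stubborn when variables are added as in the preceding proof.
\end{proof}

\subsection{Ternary forms with arbitrary singularities}
Let $g$ be a ternary form with finitely many real zeros. No branch of $g=0$ at
a real point is invariant, and distinct branches are separated by finitely many
blowups. So, after finitely many blowups at real points, the strict transform
has no real point. Let $\nu(g)$ be the sum of the multiplicities of the
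successive strict transforms at these centers. It is additive under products,
and each nondegenerate zero contributes $2$. For positive definite $g$, the
following result is due to Scheiderer \cite{Sch}.

\begin{theorem}\label{thm::ternary}
Let $q\ne0$ be a nonnegative ternary form. Suppose it has a real factor $g$ with
finitely many real zeros and $\nu(g)<3\deg g$. Then, for every nonnegative
ternary form $F$, the form $q^kF$ is SOS for all sufficiently large $k$.
\end{theorem}
\begin{proof}
By additivity we may take $g$ irreducible over $\RR$, and after a change of sign
it is nonnegative. As before, it suffices to show that $g^{2k}F$ is SOS for some
$k$. An irreducible factor of $F$ with infinitely many real zeros changes sign
and so occurs to an even power. After removing such factors, we may assume that
$F$ has finitely many real zeros.

Blow up real points until the strict transform of $gF=0$ has no real point, and
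call the surface $X$. A nonnegative form vanishes to even order along each
exceptional curve. Hence $g$ and $F$ define positive sections of bundles $2L$
and $2M_0$, whose divisors are the strict transforms. Let $C\in|2L|$ be that of
$g$. The number $K\cdot C=\nu(g)-3\deg g$ is negative and even.

The Picard group of $X_\CC$ is unimodular and has a basis of real divisors. In
particular, conjugate curves have the same class. If $C$ is irreducible over
$\CC$, then $C^2\ge-2-K\cdot C\ge0$. Otherwise $C=C_1+\bar C_1$ with
$C_1^2=C_1\cdot\bar C_1\ge0$. So $L$ is nef, and Lemma \ref{lem::surface} gives
(A1) and (A2).

Suppose an invariant $L$-trivial curve $\Gamma$ has no real point. Every real
line bundle has even degree on it, so its class is $2A$ for some $A$, by
unimodularity. The Hodge index theorem gives $A^2\le0$. As $\Gamma$ is smooth and
rational, adjunction gives $K\cdot A=-1-2A^2$. Since $h^2(K+A)=h^0(-A)=0$,
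\[
h^0(K+A)\ge1+\tfrac12(K+A)\cdot A=\tfrac12(1-A^2)>0.
\]
This contradicts $(K+A)\cdot L<0$ and proves (A3).

If an $L$-trivial curve $\Gamma$ is not invariant, then
$\Gamma^2=\Gamma\cdot\bar\Gamma\ge0$. By the Hodge index theorem, its class is a
positive multiple of $L$. Since $2M_0$ is effective, $M_0\cdot\Gamma\ge0$. Thus
Theorem \ref{thm::rep} applies with $T=\emptyset$. The sections it provides
extend over the finitely many blown-up points of $\PP^2\setminus\{g=0\}$, so they
are forms divided by powers of $g$.
\end{proof}

\section{Consequences for Rational Minimization}\label{sec::opt}

We now come back to (\ref{pro::homo}). After deriving convergence from the
results above, we construct denominators with $\tau(d)$ zeros for which it fails.

\subsection{Convergence below the threshold}

\begin{theorem}\label{thm::conv}
Suppose $r^*>-\infty$.
\begin{enumerate}
\item[\upshape(a)] If $q$ is nondegenerate of degree $d\ge4$ with fewer than
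$\tau(d)$ real zeros, then $r_N^{(1)}$ and $r_N^{(2)}$ tend to $r^*$.
\item[\upshape(b)] If in addition $p-r^*q$ is nondegenerate, then
$r_N^{(1)}=r_N^{(2)}=r^*$ for all large $N$, and the supremum in
{\upshape(\ref{relax})} is attained. For fixed $q$, this covers all numerators
outside a set of measure zero.
\item[\upshape(c)] If $n=2$ and $q$ is as in Theorem \ref{thm::ternary}, the
conclusion of {\upshape(b)} holds for every numerator.
\end{enumerate}
\end{theorem}
\begin{proof}
Modulo $q-1$ we have $q^k(p-\gamma q)\equiv p-\gamma$. So $\gamma$ is feasible in
(\ref{relax}) for large $N$ whenever some $q^k(p-\gamma q)$ is SOS.

For $\gamma<r^*$ we have $p-\gamma q\ge(r^*-\gamma)q$. Every real zero of
$p-\gamma q$ is then a zero of $q$, and the Hessian there is positive definite.
Theorem \ref{thm::main} gives (a). Taking $\gamma=r^*$ in Theorems
\ref{thm::main} and \ref{thm::ternary} gives exactness and attainment in (b)
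and (c).

Finally, forms of degree $d$ realize every first-order jet at a point. By
Sard's theorem, $p/q$ is a Morse function on $\PP^n(\RR)\setminus\{q=0\}$ for
almost all $p$. Almost all $p$ are also nonzero at the real zeros of $q$. For
these $p$, the form $p-r^*q$ is nondegenerate.
\end{proof}

\begin{example}
The denominator that \cite{GWZ} derives from the Robinson polynomial is
\[
q=\sum_{i\ne j}x_i^4x_j^2\in\RR[x_0,x_1,x_2].
\]
Its real zeros are the three coordinate points, and they are nondegenerate. So
$\nu(q)=6<18$, and (\ref{relax}) is exact at a finite order for every sextic
numerator with $r^*>-\infty$. This includes cases that the Jacobian relaxation
does not solve. For instance, $p=x_0^4x_1^2+x_1^6+x_2^6$ is positive on $q=1$, so
its finitely many critical values there are positive. Yet $p/q\to0$ along
$(1,0,t)$ as $t\to0$, and $r^*=0$.
\end{example}

\subsection{Failure at the threshold}
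The construction uses a point of order two on an elliptic curve, as do the
stubborn forms in \cite{Stub}. Certificates modulo $q-1$ may contain squares of
inhomogeneous polynomials, so we must show that this obstruction survives on a
cyclic cover of the curve.

\begin{theorem}\label{thm::sharp}
Let $d=2e\ge4$ and $(n,d)\ne(2,4)$. There is a nondegenerate SOS form $q$ of
degree $d$ with exactly $\tau(d)$ real zeros, and a nonempty open set of positive
definite forms $p$ of degree $d$, such that
\[
r_N^{(1)}=r_N^{(2)}\le0<r^*\qquad\text{for all }N\ge e.
\]
For these $p$, none of the forms $q^kp$ is SOS.
\end{theorem}
\begin{proof}
Let $D$ be the elliptic curve $v^2=u^3+u$, with origin $z_1$ at infinity, and let
$z_2=(0,0)$. The function $u$ is nonnegative on the real points and has divisor
$2z_2-2z_1$. Put $\delta=3$ if $e\ge3$ and $\delta=4$ if $e=2$, so that
$\delta e=\tau(d)$. Embed $D$ in $\PP^{\delta-1}\subseteq\PP^n$ by
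$|\delta z_1|$. The image is projectively normal and is cut out, as a scheme, by
real forms $b_1,\ldots,b_l$ of degree $e$.

The group $D(\RR)$ is a circle. So we can complete $z_1,z_2$ to distinct real
points $z_1,\ldots,z_{\delta e}$ with sum zero. There is a real form $s$ of
degree $e$ whose divisor on $D$ is $\sum z_i$. Put
\[
b=b_1^2+\cdots+b_l^2,\qquad q=s^2+b.
\]
The real zeros of $q$ are the $z_i$. They are nondegenerate, because the
differentials of $s,b_1,\ldots,b_l$ span the cotangent space at each of them.
The section $us^2$ has no pole on $D$, so it is the restriction of a real form
$F_0$ of degree $d$.

Let $D'$ be the subset $s=1$ of the affine cone over $D$. On $D'$ we have $q=1$
and $F_0=u$. Its smooth completion $\widehat D$ is a cover of $D$ of degree $e$.
Since the zeros of $s$ are simple, the cover is totally ramified over each
$z_i$. Hence $\widehat D$ is geometrically irreducible, and
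$\widehat D\setminus D'$ consists of one real point $\hat z_i$ over each $z_i$.
The coordinates $x_a$ have at most simple poles at these points.

We claim that $u$ is not SOS in $\RR[D']$. Suppose $u=\sum w_j^2$ with all
$w_j\ne0$. Leading terms of squares cannot cancel at a real point, so
$\operatorname{div}(w_j)\ge e\hat z_2-e\hat z_1$. Both sides have degree zero and
are therefore equal. Thus $u$ is a square in $\CC(\widehat D)$. But
$\CC(D)(\sqrt u)$ is an unramified quadratic extension of $\CC(D)$. It cannot be
contained in an extension that is totally ramified at a point. This proves the
claim.

If $u+\varepsilon\|x\|_2^d=\sum w_j^2$ in $\RR[D']$, then for the same reason the
$w_j$ have poles of order at most $e$. They lie in a fixed finite-dimensional
space. The sums of squares from this space form a closed cone, because
$D'(\RR)$ is Zariski dense in $D'$. Hence we can fix $\varepsilon>0$ for which
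$u+\varepsilon\|x\|_2^d$ is not SOS in $\RR[D']$.

The form $F_0+\varepsilon\|x\|_2^d$ is positive on $D(\RR)$, which is the real
zero set of $b$. So for large $\mu$, the form
\[
p_0=F_0+\varepsilon\|x\|_2^d+\mu b
\]
is positive definite. Restriction to $D'$ shows that it is not SOS modulo $q-1$.

Now take any positive definite $p$ such that $p_0-p$ lies in the interior of
the cone of SOS forms. These $p$ form a nonempty open set, and none of them is
SOS modulo $q-1$. Therefore $r_N^{(2)}\le0<r^*$, and no $q^kp$ is SOS.

It remains to exclude a duality gap. Since $q$ has a zero with Hessian of rank
$n\ge2$, it has a simple irreducible factor. By Eisenstein's criterion
$x_{n+1}^d-q$ is irreducible, and hence so is $q-1$. As $q-1$ changes sign, it
generates the ideal of its real zero set. The moment problem, written in
$\RR[x]/(q-1)$, thus has a strictly feasible point, and $r_N^{(1)}=r_N^{(2)}$.
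\end{proof}

\begin{remark}
Our proofs give no bound on the exponent $k$. Outside Hilbert's cases it must
depend on $F$, even in a fixed degree \cite{Rez2}. We have not treated additional
constraints, or degenerate zeros of $q$ when $n\ge3$.
\end{remark}

\end{document}
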